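# Learning Smooth Functions in High Dimensions: The Minimax Risk at Every Sample Size, and an Assessment of Local Polynomial Methods

Claude

*Autonomous unpublished manuscript*

A function of $d$ variables with bounded second derivative can be learned from $N$ noisy samples with mean squared error $C_dN^{-4/(d+4)}$. When $d$ is large the second factor decays very slowly, and the constant decides what can be learned.

We consider uniformly distributed inputs on the cube, standard Gaussian noise, the $L_2$-norm, and derivatives bounded in every direction. For each integer order of smoothness, we determine the minimax risk for all $N$ and $d$, up to factors depending only on that order.

For $N>e^d$ the best constant is of order $1/d$. With a bounded second derivative, a fixed accuracy takes $d^{\Theta(\sqrt d)}$ samples.

We also assess local polynomial methods with radial kernels on this class, as $N\to\infty$. Their best constant is of order $d^2$ for linear fits, and of order $d/k^2$ for fits of degree $2\le k\le d$.

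## 1. Introduction

In their assessment of function estimation methods, Campi and Kumar use the functions of bounded second derivative as a yardstick for the classes on which neural networks do well. They present the local linear fit with the Epanechnikov kernel as asymptotically optimal in one variable, remark that the results extend to the $L_2$-norm, and quote for $d$ variables the bound

$$R\ \ge\ C_d\,N^{-4/(d+4)} \tag{1.1}$$

on the minimax risk. They suggest that one may have to shrink the class before distant data points can be of use.

How large can $C_d$ be taken? The question matters because a factor $\lambda$ in the risk is a factor $\lambda^{(d+4)/4}$ in the number of samples. We take up three issues:

(i) The best constant in (1.1), and what replaces (1.1) when $N$ is less than exponential in $d$.

(ii) The price of estimating by averaging the observations.

(iii) The distance of the local polynomial method from the optimum.

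Our main result is a lower bound for all estimators which settles (i) up to absolute constants. The answer to (iii) is that the local linear method can be improved by a factor of order $d^3$ in the risk, and by no more.

## 2. Earlier Work on the Constant

The exponent in (1.1) is due to Stone (1982), whose constants depend on $d$ in an unspecified way.

Much is known about estimation *at a point*. Fan (1993) and Fan *et al.* (1997) proved the linear minimax property of local linear fitting, in one and in several variables, under a bound on the Taylor remainder. Armstrong and Kolesár (2020) found it nearly efficient in one variable under a bound on the second derivative itself. Pointwise bounds with explicit dependence on $d$ appear in Young *et al.* (2026).

For the $L_2$-norm, sharp results concern Sobolev ellipsoids, where derivatives are bounded only in mean square. Pinsker (1980) found the exact constant by means of a Gaussian prior. Kühn *et al.* (2014, 2016) determined the dependence on $d$ of the associated approximation numbers. Our upper bound is a routine use of such lattice point counts, which also appear in the work of Hsu *et al.* (2021) on random features.

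Those results do not give a statistical lower bound for functions whose derivatives are bounded *everywhere*. For such classes the role of $d$ has been studied for deterministic algorithms with exact data; see Hinrichs *et al.* (2014) on integration and Krieg (2019) on uniform recovery. For regression in $L_2$, we know of no earlier lower bound of the right order in both $N$ and $d$.

## 3. The Estimation Problem and Its Minimax Risk

Let $X=[-1,1]^d$, let $\mu$ be the uniform probability on $X$, and let $\|\cdot\|$ be the norm of $L_2(\mu)$. We observe

$$y_i=F(x_i)+e_i,\qquad i=1,\dots,N,$$

where the $x_i\sim\mu$ and the standard normal $e_i$ are all independent.

Write $|\cdot|$ for the Euclidean norm and $\partial_v$ for the derivative in direction $v$. For an integer $s\ge1$, let $\mathcal F_{d,s}$ consist of the $F\in C^s(X)$ with

$$|\partial_v^jF(x)|\le d^{(s-j)/2}\qquad\text{for all }x\in X,\ |v|=1,\ 0\le j\le s. \tag{3.1}$$

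The condition that matters is the one for $j=s$. By a theorem of Banach (1938), a symmetric multilinear form on Euclidean space attains its norm on the diagonal. Hence that condition gives

$$|\partial_{v_1}\cdots\partial_{v_s}F|\le1\quad\text{for all unit }v_1,\dots,v_s. \tag{3.2}$$

Since $X$ has radius $\sqrt d$, the other conditions then hold automatically once the Taylor polynomial of degree $s-1$ at the origin is subtracted. The class of Campi and Kumar corresponds to $s=2$.

Define

$$\operatorname{Risk}(\widehat F)=\sup_{F\in\mathcal F_{d,s}}E\|\widehat F-F\|^2,\qquad R(N,d)=\inf_{\widehat F}\operatorname{Risk}(\widehat F).$$

An estimator is *linear* if $\widehat F(x)=\sum_iW_i(x)y_i$, with weights depending only on $x,x_1,\dots,x_N$. Put $\rho=N^{1/(d+2s)}$ and

$$m=\begin{cases}\text{the least integer }m\ge1\text{ with }(ed/m)^m\ge N,& N\le e^d,\\ d\rho^2,& N>e^d.\end{cases}$$

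Throughout, $c$ and $C$ denote positive constants depending only on $s$. They may change from line to line, and $\asymp$ denotes equality up to such constants.

**Theorem 1.** *For every $s\ge 1$, and all $d\ge1$ and $N\ge1$,*

$$R(N,d)\ \asymp\ \frac{d^{\,s-1}}{m^s}.$$

*The upper bound is attained by a linear estimator.*

We note three consequences.

(i) For $N>e^d$,

$$R(N,d)\asymp \frac1d\,N^{-2s/(d+2s)}.$$

So the best constant in (1.1) is of order $1/d$, and this order is the same for every $s$. In this range our lower bound uses only functions whose directional derivatives of orders $0,\dots,s$ are bounded by $1$. The formula therefore holds for that smaller class too.

(ii) Let $s=2$ and fix $\epsilon>0$. For large $d$, risk $\epsilon$ is reached when $m\asymp\sqrt{d/\epsilon}$. The number of samples that is necessary and sufficient is thus

$$N=d^{\,\Theta(\sqrt{d/\epsilon})}. \tag{3.3}$$

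This is superpolynomial but subexponential. At such sample sizes a typical $x$ is at distance of order $\sqrt d$ from every data point, so distant points are useful already for this class.

(iii) The cost of linearity stays bounded as the dimension grows.

Sections 4 to 6 prove the theorem.

## 4. The Upper Bound: Estimation by Legendre Series

Let $P_\alpha$, $\alpha\in\{0,1,\dots\}^d$, be the products of Legendre polynomials, orthonormal in $L_2(\mu)$. Let $f_\alpha$ be the coefficients of $F$, and put $\omega(\alpha)=\sum_i\alpha_i(\alpha_i+1)$.

For a multi-index $\gamma$, the derivatives $\partial^\gamma P_\alpha$ are orthogonal with respect to the weight $\prod_i(1-x_i^2)^{\gamma_i}$. Their squared norms are

$$p(\alpha,\gamma)=\prod_i\prod_{0\le l<\gamma_i}\big(\alpha_i(\alpha_i+1)-l(l+1)\big)\ \ge 0.$$

Integration by parts shows that the weighted inner product of $\partial^\gamma F$ with $\partial^\gamma P_\alpha$ is $p(\alpha,\gamma)f_\alpha$. Bessel's inequality gives

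$$\sum_\alpha p(\alpha,\gamma)f_\alpha^2\le\|\partial^\gamma F\|^2. \tag{4.1}$$

Sum (4.1) over all $d^s$ ordered partial derivatives of order $s$. By (3.2), each partial derivative of order $s-1$ has gradient of length at most $1$, so the right sides total at most $d^{s-1}$. For the left sides, let $\mathbf e_i$ be the coordinate vectors and note that

$$\sum_ip(\alpha,\gamma+\mathbf e_i)=p(\alpha,\gamma)\big(\omega(\alpha)-\omega(\gamma)\big),$$

where $\omega(\gamma)\le s^2$ if $\gamma$ has order less than $s$. Hence

$$\sum_{\omega(\alpha)\ge s^2}(\omega(\alpha)-s^2)^sf_\alpha^2\le d^{s-1}.$$

Let $T\ge2s^2$, and let $n(T)$ count the $\alpha$ with $\sum\alpha_i^2\le T$. Estimate these coefficients by $N^{-1}\sum_iy_iP_\alpha(x_i)$, and the others by zero. Since $F^2\le d^s$,

$$R(N,d)\le\frac{2^sd^{s-1}}{T^s}+\frac{2d^s\,n(T)}{N}. \tag{4.2}$$

*The case $N\le e^d$.* By (4.1) for first derivatives, $F$ has variance at most $d^{s-1}/2$. The constant estimate $y_1$ therefore has risk at most $2d^{s-1}$. This suffices when $m\le C$.

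For larger $m$, put $m'=m-1$, $q=d/m'\ge1$ and $T=\lfloor m'/10\rfloor$. Then $N>(eq)^{m'}$, while

$$n(T)\le\binom{d+T}{T}\le(20eq)^{m'/10}\le(eq)^{0.4m'},\qquad dT^s\le q\,(m')^{s+1}\le(eq)^{0.6m'}.$$

So (4.2) is at most $Cd^{s-1}/m^s$.

*The case $N>e^d$.* At sample size $\lfloor e^d\rfloor\ge e^{d/2}$ one has $m\ge d/6$. Discarding data thus gives $R\le C/d$, which suffices when $\rho\le C$.

For larger $\rho$, take $T=d\rho^2/(6\cdot2^{s+1})^2\ge\max(d,2s^2)$. Then

$$n(T)\le e^d\Big(\sum_{l\ge0}e^{-dl^2/T}\Big)^d\le\big(6\sqrt{T/d}\big)^d=2^{-(s+1)d}\rho^d.$$

Both terms of (4.2) are at most $C/(d\rho^{2s})=Cd^{s-1}/m^s$. ∎

## 5. A Random Function with Bounded Derivatives

The classical lower bounds add up bumps with disjoint supports. In high dimensions most of the volume of a support lies near its boundary, where the bump is almost zero. We start instead from a Gaussian field.

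Let $G$ be the smooth centered Gaussian field on $\mathbb R^d$ with covariance $\exp(-|x-x'|^2/2)$. Its derivatives are of size at most $C\sqrt d$ at most points, but they are unbounded. We must remove the exceptional regions without losing any factor that grows with $d$.

**Proposition 1.** *There are a constant $L\ge2$, depending only on $s$, and a smooth random function $H$, determined by $G$, such that:*

*(a) $|\partial_v^jH(x)|\le L\sqrt d$ for all $x\in\mathbb R^d$, $|v|=1$ and $0\le j\le s$;*

*(b) $|H(x)|\le|G(x)|$ and $E(H(x)-G(x))^2\le1/100$ for every $x$.*

The proof encloses the exceptional regions in a hierarchy of well separated balls. This decomposition into "islands" is a device of Gács, which we use in the form given by Durand *et al.* (2012).

We also use two facts about bounded, separable, centered Gaussian processes; see Adler and Taylor (2007). A process with smaller mean square increments has a smaller expected supremum (Sudakov–Fernique). If all variances are at most $V$, the supremum exceeds its mean by $t$ with probability at most $e^{-t^2/2V}$ (Borell–TIS).

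**Proof.** *Step 1: Bad points.* Fix a maximal $1$-separated set $\Gamma\subset\mathbb R^d$. The closed unit balls about its points cover $\mathbb R^d$, and a ball of radius $r\ge1$ contains at most $(3r)^d$ of its points. For $z\in\Gamma$ let

$$Z(z)=\sup\{|\partial_v^jG(x)|:\ |x-z|\le1,\ |v|=1,\ 0\le j\le s\}.$$

Let $\xi$ be a standard normal vector. For unit $v,w$,

$$E\big(\partial_v^jG(x)-\partial_w^jG(x')\big)^2=E\big|(\xi\cdot v)^je^{\mathrm i\xi\cdot x}-(\xi\cdot w)^je^{\mathrm i\xi\cdot x'}\big|^2\le C\big(|v-w|^2+|x-x'|^2\big).$$

The constant is free of $d$ because, after Hölder's inequality, only moments of one-dimensional normal variables occur. Compare with the process $\sqrt C(\xi\cdot v+\xi'\cdot(x-z))$, where $\xi'$ is an independent copy of $\xi$. This gives $EZ(z)\le C\sqrt d$.

Call $z$ *bad* if $Z(z)>\beta\sqrt d$, where $\beta$ will depend only on $s$.

*Step 2: Islands.* Put $r_n=100^n$. Let $B_0$ be the set of bad points, and let

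$$B_{n+1}=\{z\in B_n:\ r_n<|z-z'|\le10r_n\text{ for some }z'\in B_n\}.$$

We claim that for any prescribed $b$, a sufficiently large $\beta=\beta(b,s)$ gives

$$P(z\in B_n)\le e^{-bd2^n}\qquad\text{for all }z\in\Gamma,\ n\ge0. \tag{5.1}$$

The $0$-tree rooted at $z$ is $\{z\}$. An $(n+1)$-tree rooted at $z$ is the union of an $n$-tree rooted at $z$ and an $n$-tree rooted at some $z'\in\Gamma$ with $r_n<|z-z'|\le10r_n$. By induction, if $z\in B_n$ then some $n$-tree rooted at $z$ consists of bad points.

The largest number $t_n$ of $n$-trees with a given root satisfies $t_{n+1}\le(30r_n)^dt_n^2$. Hence $t_n\le e^{Cd2^n}$.

An $n$-tree lies within $r_n/9$ of its root, so the two halves of an $(n+1)$-tree are at least $r_n/2$ apart. An $n$-tree $A$ therefore has $2^n$ points, and for each $z\in A$,

$$\sum_{z'\in A}e^{-|z-z'|}\le1+\sum_{l\ge0}2^le^{-r_l/2}\le2. \tag{5.2}$$

Put $u=x-x'$. The covariance of $\partial_v^jG(x)$ and $\partial_w^lG(x')$ is $e^{-|u|^2/2}$ times a polynomial in $u\cdot v$, $u\cdot w$ and $v\cdot w$ that depends only on $j$ and $l$. It is therefore at most $Ce^{-|u|}$ in absolute value.

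By (5.2), the sum $\sum_{z\in A}Z(z)$ is the supremum of a centered Gaussian process with variances at most $C2^n$. Its mean is at most $C2^n\sqrt d$. So for $\beta>C$, all points of $A$ are bad with probability at most $\exp(-c(\beta-C)^2d2^n)$. A union bound over trees proves (5.1).

*Step 3: The cutoff.* By (5.1), almost surely every bad point belongs to some $B_n\setminus B_{n+1}$. Two points of this set are either at most $r_n$ or more than $10r_n$ apart.

Using a fixed enumeration of $\Gamma$, choose a maximal subset $D_n\subset B_n\setminus B_{n+1}$ with mutual distances exceeding $r_n$. The balls of radius $3r_n$ about $D_n$ are disjoint. The balls of radius $2r_n$ about $D_n$ cover the unit balls about $B_n\setminus B_{n+1}$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,4]$ and to $1$ on $[9,\infty)$. Define

$$\chi_n(x)=\prod_{z\in D_n}\phi\big(|x-z|^2/r_n^2\big),\qquad \chi=\prod_{n\ge0}\chi_n,\qquad H=\chi G.$$

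Near any point at most one factor of $\chi_n$ differs from $1$. Hence $|\partial_v^j\chi_n|\le(C/r_n)^j$ for $j\le s$.

For fixed $x$, the probability that $\chi_n$ differs from $1$ somewhere within distance $r_n$ of $x$ is at most

$$(12r_n)^de^{-bd2^n}.$$

Choose $b$ so that these numbers sum over $n$ to at most $10^{-5}$ for every $d\ge1$. By the Borel–Cantelli lemma, the product defining $\chi$ is almost surely locally finite. On the exceptional null sets we put $H=0$. Leibniz' rule gives

$$|\partial_v^j\chi|\le\Big(\sum_nC/r_n\Big)^j\le C.$$

Every $x$ lies in the unit ball about some $z\in\Gamma$. If $z$ is bad, then $\chi$ and all its derivatives vanish at $x$. Otherwise the directional derivatives of $G$ at $x$, up to order $s$, are at most $\beta\sqrt d$. This proves (a).

Finally $0\le\chi\le1$, and by the Cauchy–Schwarz inequality,

$$E(H(x)-G(x))^2\le\big(3P(\chi(x)\ne1)\big)^{1/2}\le1/100.$$

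This proves (b). ∎

## 6. The Lower Bound: How Much the Data Can Reveal

For $\tau\ge d^{-1/2}$, let

$$F(x)=aH(\tau x),\qquad a=\frac1{L\sqrt d\,\tau^s}.$$

Then $|\partial_v^jF|\le\tau^{j-s}$, so $F$ is a random element of $\mathcal F_{d,s}$.

Write $G_\tau(x)=G(\tau x)$. Its covariance operator on $L_2(\mu)$ has trace $1$.

**Proposition 2.** *Suppose $\tau\ge d^{-1/2}$, and suppose that the eigenvalues of this operator not exceeding $\eta:=\tau^{2s}/N$ sum to at least $1/2$. Then $R(N,d)\ge c/(d\tau^{2s})$.*

**Proof.** We use standard properties of mutual information; see Cover and Thomas (2006). Let $Y$ denote all the data. The information $I(G;Y)$ is at most the mean Kullback–Leibler divergence of the conditional law of $Y$ from its law under $F=0$. Thus

$$I(G;Y)\le\tfrac N2E\|F\|^2\le\tfrac12Na^2.$$

The coordinates $g_l$ of $G_\tau$ in an eigenbasis are independent normal variables, whose variances $v_l$ are the eigenvalues. By independence, the numbers $I_l=I(g_l;Y)$ sum to at most $I(G;Y)$.

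By Shannon's rate-distortion bound, any estimate of $g_l$ has mean squared error at least $v_le^{-2I_l}\ge v_l-2v_lI_l$. Sum over the $l$ with $v_l\le\eta$. For every estimator $\widehat F$ we get

$$E\|\widehat F/a-G_\tau\|^2\ge\frac12-\eta Na^2=\frac12-\frac1{L^2d}\ge\frac14.$$

Proposition 1(b) and the triangle inequality now give $E\|\widehat F-F\|^2\ge(\frac12-\frac1{10})^2a^2$. ∎

It remains to choose $\tau$. The covariance operator is the $d$-th tensor power of the operator with kernel $e^{-\tau^2(u-u')^2/2}$ for the uniform probability on $[-1,1]$. Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of the latter. They sum to $1$.

*Large $\tau$.* Integrating the kernel in one variable gives $\lambda_0\le\sqrt{\pi/2}/\tau$. For $\tau=2\rho$, every eigenvalue of the tensor power is therefore at most $\rho^{-d}=\rho^{2s}/N\le\eta$. Hence

$$R(N,d)\ge\frac{c}{d\rho^{2s}}\qquad\text{for all }N\text{ and }d.$$

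This is the desired bound for $N>e^d$. It is also the desired bound when $N\le e^d$ and $m\ge d/C_0$, where $C_0=169e(s+2)^2$, because then $\rho\le e$.

*Small $\tau$.* Suppose $N\le e^d$ and $m<d/C_0$. Put

$$\ell=2m+s,\qquad\tau^2=13\ell/d\in[1/d,1].$$

For independent uniform $u,u'$ we have $E(u-u')^2=2/3$. Also $1-t\le e^{-t}\le1-0.24t$ on $[0,4]$. Testing on constants, and then using the Hilbert–Schmidt norm, we obtain

$$\lambda_0\ge1-\tau^2/3,\qquad\lambda_0^2\le Ee^{-\tau^2(u-u')^2}\le1-0.16\tau^2.$$

So $\lambda_j\le\tau^2$ for $j\ge1$, and $1-\lambda_0\ge\tau^2/13$.

Draw $j_1,\dots,j_d$ independently with law $(\lambda_j)$. This selects each eigenvalue $\lambda_{j_1}\cdots\lambda_{j_d}$ with probability equal to its value. The number of nonzero indices is binomial with mean at least the integer $\ell$. It is therefore at least $\ell$ with probability at least $1/2$; see Kaas and Buhrman (1980).

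The choice of $C_0$ gives $\tau^4\le m/(ed)$. On that event the selected eigenvalue is thus at most

$$\tau^{2\ell}=\tau^{2s}(\tau^4)^m\le\tau^{2s}\Big(\frac m{ed}\Big)^m\le\eta.$$

Proposition 2 gives $R\ge cd^{s-1}/m^s$, and Theorem 1 is proved. ∎

## 7. The Price of Averaging

From now on $s=2$. Thus $\rho=N^{1/(d+4)}$, and the constants $c,C$ are absolute. For a linear estimator put

$$S_t(x)=\sum_iW_i(x)\,e^{-t|x_i-x|^2/2}.$$

**Proposition 3.** *For every linear estimator and every $t\ge1/d$,*

$$\operatorname{Risk}(\widehat F)\ge\int E\Big[\frac{(1-S_t(x))^2}{8dt^2}+\sum_iW_i(x)^2\Big]\mu(dx).$$

**Proof.** The second term is the variance due to the noise. For the bias, let $\xi$ be centered normal with covariance $tI$. Take, independently, $\kappa$ distributed as $|\xi|$, a uniformly random orthonormal basis $o_1,\dots,o_d$, and independent uniform phases $\psi_l$. The function

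$$F(x)=\frac1{\max(1,\kappa^2)}\sum_{l=1}^d\cos(\kappa\,o_l\cdot x+\psi_l)$$

belongs to $\mathcal F_{d,2}$, and each $\kappa o_l$ is distributed as $\xi$. Given the inputs, the squared bias at $x$ averages to

$$\frac d2\,E\,\frac{\big|1-\sum_iW_i(x)e^{\mathrm i\xi\cdot(x_i-x)}\big|^2}{\max(1,|\xi|^4)}\ \ge\ \frac d2\,\frac{(1-S_t(x))^2}{E\max(1,|\xi|^4)},$$

by the Cauchy–Schwarz inequality. The last denominator is at most $1+t^2d(d+2)\le4t^2d^2$. ∎

We will use the standard estimate

$$2^{-d}\operatorname{vol}\{|u|\le r\}\le(2.1\,r/\sqrt d)^d. \tag{7.1}$$

**Theorem 2.** *Let $s=2$ and $\Lambda\ge1$. For all $N$ and $d$, a linear estimator whose weights always satisfy $\sum_i|W_i(x)|\le\Lambda$ has*

$$\operatorname{Risk}(\widehat F)\ge\frac{c\,d}{\log^2(4\Lambda)}\,N^{-4/(d+4)}.$$

**Proof.** Take $r=\sqrt d/(5\rho)$ and $t=2\log(4\Lambda)/r^2\ge1/d$. Fix $x$. By (7.1) and Markov's inequality, with probability at least $1/2$ there are at most $2^{1-d}\rho^4\le\rho^4/d$ inputs within distance $r$ of $x$. Consider this event.

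The remaining inputs contribute at most $1/4$ to $S_t(x)$. If $S_t(x)>1/2$, the Cauchy–Schwarz inequality therefore gives $\sum W_i(x)^2\ge d/(16\rho^4)$. Otherwise the first term in Proposition 3 is at least $1/(32dt^2)$. Either bound suffices. ∎

Nearest neighbor rules and Nadaraya–Watson estimates with nonnegative kernels have $\Lambda=1$, provided they are tuned without using the $y_i$. For risk $\epsilon$ they need at least $(cd/\epsilon)^{(d+4)/4}$ samples, far more than (3.3).

## 8. Local Polynomial Methods: The Role of the Degree

A *kernel* will mean a bounded measurable $K:[0,\infty)\to[0,\infty)$ of compact support which is not almost everywhere zero. Given a bandwidth $h$, put $u_i=(x_i-x)/h$. The method fits a polynomial in $u$ of degree $k\ge1$ by least squares with weights $K(|u_i|)$, and returns its value at $0$.

Let $U(u)$ be the vector of monomials of degree at most $k$, and let $\nu=N(h/2)^d$. The estimator is linear, with

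$$W_i(x)=\frac1\nu K(|u_i|)\,U(0)^TM_N^{-1}U(u_i),\qquad M_N=\frac1\nu\sum_iK(|u_i|)U(u_i)U(u_i)^T.$$

To guard against singular fits, we set the weights to zero if $M_N$ has an eigenvalue below $1/N$. Define

$$C_{d,k}=\inf\ \liminf_{N\to\infty}N^{4/(d+4)}\operatorname{Risk}(\widehat F),$$

where the infimum is over kernels and over deterministic bandwidths with $h\to0$ and $Nh^d\to\infty$.

**Theorem 3.** *For $s=2$, and with absolute constants,*

$$C_{d,1}\asymp d^2,\qquad C_{d,k}\asymp\frac d{k^2}\quad\text{for }2\le k\le d.$$

Thus the optimal order $1/d$ requires a degree proportional to the dimension, although only two derivatives are assumed.

We use the *equivalent kernel* (see Ruppert and Wand (1994)),

$$K^*(u)=K(|u|)\,U(0)^TM^{-1}U(u),\qquad M=\int K(|u|)U(u)U(u)^Tdu.$$

It is $K(|u|)$ times the unique polynomial of degree at most $k$ for which $\int K^*Q=Q(0)$ whenever $\deg Q\le k$. By uniqueness, this polynomial is invariant under orthogonal maps. It is therefore a polynomial in $|u|^2$ of degree at most $j:=\lfloor k/2\rfloor$.

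Put $J=\int(K^*)^2$. For $x$ interior to $X$ and bounded measurable $g$, the weak law of large numbers gives, in probability,

$$\sum_iW_i(x)g(u_i)\to\int K^*g,\qquad\nu\sum_iW_i(x)^2\to J. \tag{8.1}$$

**Proof of the lower bounds.** Define $\sigma$ by $\sigma^{-d}=2^dJ$, so that $J/\nu=1/(N(\sigma h)^d)$. Let $r=\sigma\sqrt d/210$. By (7.1) and the Cauchy–Schwarz inequality,

$$\int_{|u|\le r}|K^*|\le\frac1{10}. \tag{8.2}$$

Put $S(\theta)=\int K^*(u)e^{-\theta|u|^2/2}du$ and $\theta_0=2\log9/r^2$. We claim that

$$|1-S(l\theta_0)|>1/10\quad\text{for some }l\in\{1,\dots,2j+1\}. \tag{8.3}$$

Suppose not. On $|u|>r$, the variable $z=e^{-\theta_0|u|^2/2}$ lies in $(0,1/9)$. By (8.2) and $S(0)=1$, the moments

$$a_l=\int_{|u|>r}z^lK^*\,du,\qquad0\le l\le n:=2j+1,$$

all lie in $[0.8,1.2]$.

Let $z_1,\dots,z_p$, with $p\le j$, be the values of $z$ at which the polynomial factor of $K^*$ changes sign in this region. Put $Q_l(z)=\prod_{i\le l}(z-z_i)$. Then $Q_pK^*$ has constant sign there. Newton's interpolation formula reads

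$$z^n=\sum_{l<p}b_lQ_l(z)+b_p(z)Q_p(z).$$

Each $b_l$, including $b_p(z)$, is a divided difference of order $l$ of $z^n$ at nodes in $(0,1/9)$. Hence $0\le b_l\le\binom nl9^{-(n-l)}$.

The coefficients of $Q_l$ have absolute sum at most $2^l$, so $|\int_{|u|>r}Q_lK^*|\le1.2\cdot2^l$. Integrate Newton's formula against $K^*$, using the constant sign for the last term. This gives

$$|a_n|\le1.2\sum_{l\le p}\binom nl2^l9^{-(n-l)}\le1.2\cdot9^{-(j+1)}3^{2j+1}=0.4,$$

a contradiction. So (8.3) holds.

Apply Proposition 3 with $t=l\theta_0/h^2$, where $l$ is given by (8.3). Note that $l\theta_0\le Ck/(\sigma^2d)$. By (8.1) and Fatou's lemma,

$$\operatorname{Risk}(\widehat F)\ge(1-o(1))\Big[A(\sigma h)^4+\frac1{N(\sigma h)^d}\Big],\qquad A=\frac{cd}{k^2}. \tag{8.4}$$

For $k=1$ we have $K^*\ge0$, and we use instead $F(x)=|x|^2/2\in\mathcal F_{d,2}$. Affine functions are reproduced, so the bias divided by $h^2$ tends in probability to $\frac12\int|u|^2K^*$. By (8.2) this is at least $0.45r^2$. Hence (8.4) holds with $A=cd^2$.

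The bracket in (8.4) is at least any weighted geometric mean of its two terms, and so is at least $A^{d/(d+4)}N^{-4/(d+4)}$. We may take $A\le d^2$, and $d^{8/(d+4)}$ is bounded. Therefore $A^{d/(d+4)}\ge cA$. ∎

## 9. Kernels That Attain the Bounds

We now prove the upper bounds in Theorem 3. Let $K$ be supported in $[0,D]$, and let $h$ be a fixed multiple of $1/\rho$. In this section the $O$ and $o$ terms may depend on $d$, $k$, $K$ and this multiple, but not on $x$ or $F$.

*Reduction to the equivalent kernel.* Once $Dh\le1$, the matrix $EM_N$ dominates the integral of $KUU^T$ over an orthant, for every $x\in X$. Its eigenvalues are therefore bounded away from zero.

By Bernstein's inequality, $M_N=EM_N+O(\nu^{-1/4})$ outside an event whose probability decays faster than any power of $N$. On that event the weights are polynomially bounded, so its contribution to the risk is negligible.

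Off that event the weights reproduce affine functions, as does $K^*$. We may thus subtract from $F$ its tangent plane at $x$, after which $F(x+hu)=O(h^2)$ for $|u|\le D$. The vector $\nu^{-1}\sum_iK(|u_i|)U(u_i)F(x_i)$ then has variance $O(h^4/\nu)$.

It follows that the mean squared error is $O(h^4+1/\nu)=O(h^4)$ at every $x$. At distance more than $Dh$ from the boundary we have $EM_N=M$, and the mean squared error equals

$$B(x)^2+J/\nu+o(h^4),\qquad B(x)=\int K^*(u)F(x+hu)\,du-F(x). \tag{9.1}$$

The boundary layer has measure $O(h)$ and can be neglected.

*Degree one.* Take the Epanechnikov kernel $K(r)=(1-r^2)^+$ and $h=\sqrt d/\rho$. Then $|B|\le h^2/2$. The unit ball has volume at least $(2/\sqrt d)^d$, so

$$J\le\max K^*\le\tfrac{d+2}2(\sqrt d/2)^d,\qquad J/\nu\le\tfrac{d+2}{2}\rho^{-4}.$$

Hence $C_{d,1}\le Cd^2$.

*Degree $2\le k\le d$.* Consider first $K(r)=e^{-r^2/2}$, which leads to kernels of the type studied by Wand and Schucany (1990). Put $t=|\xi|^2/2$. The Fourier transform $\widetilde K^*(\xi)$ is $e^{-t}$ times a polynomial of degree at most $j$ in $t$. By the reproducing property it equals $1+O(t^{j+1})$ at the origin. Therefore

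$$\widetilde K^*(\xi)=e^{-t}\sum_{l\le j}\frac{t^l}{l!},$$

which is the probability that a Poisson variable of mean $t$ is at most $j$.

Markov's inequality gives $0\le1-\widetilde K^*\le|\xi|^2/(k+1)$ and $\widetilde K^*\le2^je^{-t/2}$. Hence $J\le4^j(2\pi)^{-d/2}<1$.

Now truncate $K$ at a large radius $D$. As $D\to\infty$, the equivalent kernels converge in $L_2$ and in $L_1(|u|^2du)$. They are all even and have integral $1$, and $|1-\cos(\xi\cdot u)|\le|\xi|^2|u|^2/2$. So for large $D$ the truncated kernel satisfies

$$J\le1,\qquad|1-\widetilde K^*(\xi)|\le|\xi|^2/k\quad\text{for all }\xi. \tag{9.2}$$

Let $\delta$ be the unit mass at the origin. Let $\Psi$ be the convolution of $K^*-\delta$ with a fundamental solution of $\Delta^2$, so that $\Delta^2\Psi=K^*-\delta$.

The spherical means of a biharmonic function are affine in the squared radius. Since $K^*$ is radial and $k\ge2$, the measure $K^*-\delta$ annihilates every function that is biharmonic near the ball $|u|\le D$. Hence $\Psi$ is supported in that ball.

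With $F_h(u)=F(hu)$ we therefore have, outside the boundary layer,

$$B(hu)=\sum_{p,q=1}^d\big((\partial_p\partial_q\Psi)*(\partial_p\partial_qF_h)\big)(u),$$

where the second derivatives of $F_h$ may be extended by zero outside $X/h$. By (9.2),

$$\sum_{p,q}|\xi_p\xi_q\widetilde\Psi(\xi)|^2=\frac{|1-\widetilde K^*(\xi)|^2}{|\xi|^4}\le\frac1{k^2}.$$

The Cauchy–Schwarz inequality and Plancherel's theorem now bound the $\mu$-integral of $B^2$ outside the boundary layer by

$$\frac{h^4}{k^2}\sum_{p,q}\|\partial_p\partial_qF\|^2\le\frac{h^4d}{k^2}.$$

Take $h=4/\rho$. Then (9.1) gives $C_{d,k}\le256\,d/k^2+2^{-d}\le Cd/k^2$. ∎

## 10. Concluding Remarks

For uniform inputs and the $L_2$-norm, the constant in the bound quoted by Campi and Kumar can be taken of order $1/d$ and no larger. The local linear method attains the exponent in that bound, but misses the constant by a factor of order $d^3$. As the target error tends to zero, it needs at least $(cd^3)^{(d+4)/4}$ times as many samples as a Legendre series. The qualitative conclusion of Campi and Kumar stands, since by (3.3) no estimator learns this class from polynomially many samples.

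Three matters remain open. We have not determined whether $d$ times the best constant has a limit. Theorem 3, unlike Theorems 1 and 2, is asymptotic in $N$, and it is confined to radial kernels. Finally, it would be interesting to know which properties of a nonuniform input distribution govern the dependence on the dimension.

## References

Adler, R. J. and J. E. Taylor (2007): *Random Fields and Geometry*. Springer.

Armstrong, T. B. and M. Kolesár (2020): "Simple and honest confidence intervals in nonparametric regression." *Quantitative Economics*, **11**, pp. 1–39.

Banach, S. (1938): "Über homogene Polynome in $(L^2)$." *Studia Mathematica*, **7**, pp. 36–44.

Campi, M. and P. R. Kumar: "Learning functional relationships in high dimensions: An assessment of perceptrons, neural networks, and other methodologies."

Cover, T. M. and J. A. Thomas (2006): *Elements of Information Theory*, 2nd edition. Wiley.

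Durand, B., A. Romashchenko, and A. Shen (2012): "Fixed-point tile sets and their applications." *Journal of Computer and System Sciences*, **78**, pp. 731–764.

Fan, J. (1993): "Local linear regression smoothers and their minimax efficiencies." *The Annals of Statistics*, **21**, pp. 196–216.

Fan, J., T. Gasser, I. Gijbels, M. Brockmann, and J. Engel (1997): "Local polynomial regression: Optimal kernels and asymptotic minimax efficiency." *Annals of the Institute of Statistical Mathematics*, **49**, pp. 79–99.

Hinrichs, A., E. Novak, M. Ullrich, and H. Woźniakowski (2014): "The curse of dimensionality for numerical integration of smooth functions II." *Journal of Complexity*, **30**, pp. 117–143.

Hsu, D., C. Sanford, R. Servedio, and E.-V. Vlatakis-Gkaragkounis (2021): "On the approximation power of two-layer networks of random ReLUs." *Conference on Learning Theory*.

Kaas, R. and J. M. Buhrman (1980): "Mean, median and mode in binomial distributions." *Statistica Neerlandica*, **34**, pp. 13–18.

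Krieg, D. (2019): "Uniform recovery of high-dimensional $C^r$-functions." *Journal of Complexity*, **50**, pp. 116–126.

Kühn, T., S. Mayer, and T. Ullrich (2016): "Counting via entropy: New preasymptotics for the approximation numbers of Sobolev embeddings." *SIAM Journal on Numerical Analysis*, **54**, pp. 3625–3647.

Kühn, T., W. Sickel, and T. Ullrich (2014): "Approximation numbers of Sobolev embeddings: Sharp constants and tractability." *Journal of Complexity*, **30**, pp. 95–116.

Pinsker, M. S. (1980): "Optimal filtering of square-integrable signals in Gaussian noise." *Problems of Information Transmission*, **16**, pp. 120–133.

Ruppert, D. and M. P. Wand (1994): "Multivariate locally weighted least squares regression." *The Annals of Statistics*, **22**, pp. 1346–1370.

Stone, C. J. (1982): "Optimal global rates of convergence for nonparametric regression." *The Annals of Statistics*, **10**, pp. 1040–1053.

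Wand, M. P. and W. R. Schucany (1990): "Gaussian-based kernels." *Canadian Journal of Statistics*, **18**, pp. 197–204.

Young, E. H., R. D. Shah, and R. J. Samworth (2026): "Outrigger local polynomial regression." arXiv:2603.11282.
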